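# Optimal Estimation of Connected Anomalies in Every Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in network analysis is to locate a connected set of vertices whose measurements are unusually high. The standard tool is the maximum likelihood estimator (MLE), which is hard to compute and has been observed to be badly biased. In this work we determine how accurately a connected anomaly can be estimated in the normal means setting. For every connected graph, size bound and signal strength, we give an explicit formula for the minimax number of misclassified vertices, up to universal constants in the error and in the signal strength. For graphs of minimum degree at least three, and many others, we remove the constant in the signal strength. On these graphs, anomalies of size at most $k\gg\log n$ can be estimated with error $o(k)$ if and only if $\mu-\sqrt{2\log(1+\Lambda)}\to\infty$, where $\Lambda k$ is the largest vertex boundary of such an anomaly. Next, we attain both bounds in polynomial time using prize-collecting Steiner trees. In contrast, the MLE can require a signal that is stronger by a factor $n^{1/2-o(1)}$.

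## 1 Introduction

Many datasets attach a noisy score to each vertex of a network, and the object of interest is a connected region with elevated scores. Examples include altered modules in protein interaction networks [1, 2, 3] and outbreaks in networks of adjacent counties [4, 5]. The usual model is a structured normal means problem: scores are $N(\mu,1)$ on an unknown connected set $A$ and $N(0,1)$ elsewhere.

Most theory for this model concerns *detection*, or deciding whether $A$ is empty [5, 6, 7, 8]. Much less is known about *estimation*, or finding $A$. Chitra, Ding, Lee and Raphael [9] related the bias of the MLE to the number of admissible sets that contain $A$, with connected sets as their motivating case. They also proposed a less biased estimator. Its guarantee requires $\mu\ge C\sqrt{\log n}$, where thresholding each vertex already recovers $A$, and computing it requires an integer program.

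Two questions therefore remain. (1) On a given graph, what is the smallest error that any estimator can achieve? (2) Can this error be achieved efficiently? The second question is not a formality. For submatrix anomalies there is strong evidence that efficient estimators need a polynomially stronger signal than inefficient ones [10, 11].

In this work we answer both questions for every connected graph. All proofs are in the Appendix.

First, we show that only three things limit estimation: short branches near the anomaly, short breaks in its cycles, and small anomalies that could be anywhere. Their contributions add up to the minimax error (Theorem 1). Unless the graph consists mostly of long unbranched paths, the problem is as hard as finding an *unstructured* anomaly among $\Lambda k$ coordinates, at the same value of $\mu$ (Theorem 2). This gives an exact threshold for consistent estimation (Corollary 1).

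Next, we give polynomial-time estimators that attain these errors. Thus no graph has a gap of more than constant factors between the statistical and computational limits. We also give a version that knows neither the size nor the mean of the anomaly (Corollary 2).

## 2 Background: Connected Anomalies and Their Estimation

### 2.1 Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. A vertex set is *connected* if it is empty or induces a connected subgraph. Let $\mathcal C_k$ be the family of connected sets with at most $k$ vertices.

**Connected Anomaly Estimation Problem.** Given $G$ and $\mathbf X=\mu\mathbf 1_A+\mathbf Z$, where $\mu>0$, $A\in\mathcal C_k$ and $\mathbf Z\sim N(0,I_n)$, estimate $A$.

The *minimax error* is
$$R^*(k,\mu)=\inf_{\widehat A}\max_{A\in\mathcal C_k}E|\widehat A\triangle A|,$$
where the infimum is over all estimators, regardless of running time. The error $E|\widehat A\triangle A|$ also bounds the bias of $|\widehat A|$ studied in [9].

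We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The symbols $\lesssim$ and $\asymp$ hide universal constants. Running times count arithmetic operations on real numbers.

### 2.2 Earlier Estimators and Bounds

When $\mu$ is unknown, the MLE maximizes the scan statistic $\Gamma(S)=|S|^{-1/2}\sum_{v\in S}X_v$ over connected sets [9]. When $\mu$ is known, the MLE is a maximum-weight connected subgraph, which is NP-hard to find [1]. The closest earlier results on estimation are the following.

- For unstructured anomalies, which correspond to the complete graph, Butucea, Ndaoud, Stepanova and Tsybakov [12] determined the minimax Hamming error and the threshold for consistent estimation.
- For intervals, which correspond to the path, Jeng, Cai and Li [13] found when an anomaly can be identified.
- For arbitrary finite families, Krishnamurthy [14] bounded the minimax probability of exact recovery. The upper bound uses the MLE.
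- Hegde, Indyk and Schmidt [15] used the Goemans–Williamson algorithm [16] to recover signals with connected support from linear measurements. Their guarantees depend on the graph through its maximum degree. Steiner trees were used earlier to find network modules in [2].

We take the use of the Goemans–Williamson algorithm from [15]. To our knowledge, matching upper and lower bounds on the Hamming error for general graphs were not known, even for inefficient estimators.

## 3 Relating Minimax Error to the Geometry of the Graph

We define one quantity for each source of error.

**Branches.** The *$r$-fringe* of a set $S$ consists of the vertices outside $S$ at distance at most $r$ from $S$. Let $N(k,r)$ be the largest size of the $r$-fringe of a set in $\mathcal C_k$. A branch of length $\mu^{-2}$ cannot be reliably seen, so the relevant radius is $r=\lceil\mu^{-2}\rceil$.

**Location.** The error caused by one short segment hidden among $L$ vertices is measured by
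$$g_\mu(L)=\max_{r\in\{1,2,\dots\}}\min\{r,\;Le^{-\mu^2r}\}.$$
For $\mu\le1$ and $L\mu^2\ge10$ we have $g_\mu(L)\asymp\mu^{-2}\log(L\mu^2)$.

**Breaks.** A *handle system* consists of a nonempty connected set $S$, the *core*, and paths $P_1,\dots,P_\ell$, the *handles*. The handles are disjoint from $S$ and from each other, and each end vertex of a handle has a neighbor in $S$. Deleting one segment from each handle leaves a connected set. Let
$$H(k,\mu)=\max\sum_i g_\mu(|P_i|),$$
where the maximum is over handle systems with at most $k$ vertices in total.

Combining the three terms, define
$$\Psi(k,\mu)=\min\Big\{k,\;\;e^{-\mu^2}N\big(k,\lceil\mu^{-2}\rceil\big)+H(k,\mu)+g_\mu(n)\Big\}.$$
This function is nonincreasing in $\mu$.

**Theorem 1.** *There are universal constants $c,C>0$ such that for every connected graph $G$, every $1\le k\le n$ and every $\mu>0$,*
$$c\,\Psi(k,4\mu)\le R^*(k,\mu)\le C\,\Psi(k,c\mu).$$
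*The upper bound is attained by an estimator computable in polynomial time from $G,k,\mu$ and $\mathbf X$.*

To see why breaks matter, take $b\ge2$ paths of length $L$, with $k=n$, $\mu\le1$ and $L\mu^2\ge10$. If the paths are joined at one end, then $\Psi\asymp\mu^{-2}(b+\log(L\mu^2))$. If they are joined at both ends, then $\Psi\asymp\mu^{-2}\,b\log(L\mu^2)$.

The MLE can be very far from the benchmark of Theorem 1.

**Proposition 1.** *There are trees with $n\asymp k\to\infty$ vertices and anomalies $A$ of size $k$ with the following property. Whenever $k^{-1/2}\log k\le\mu\le1/\log k$, we have $R^*(k,\mu)=o(k)$, but the connected set maximizing $\Gamma$ is disjoint from $A$ with probability tending to one.*

### 3.1 A Sharp Threshold

On most networks we can avoid changing $\mu$ at all. Define
$$\Lambda=\frac{N(k,1)}{k},\qquad \rho(\Lambda,\mu)=\inf_{\tau\in\mathbb R}\big\{\Phi(\tau-\mu)+\Lambda\Phi(-\tau)\big\}.$$
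The quantity $k\rho(\Lambda,\mu)$ is the error of the best threshold applied to $k$ anomalous and $\Lambda k$ normal coordinates. It is the risk function of the unstructured problem in [12].

**Theorem 2.** *For every $\beta>0$ there is a constant $C_\beta$ such that, for every connected graph $G$ and $1\le k\le n$ with $\Lambda\ge\beta$, and every $\mu>0$,*
$$C_\beta^{-1}\,k\rho(\Lambda,\mu)\le R^*(k,\mu)\le C_\beta\big(k\rho(\Lambda,\mu)+\log n\big).$$
*The upper bound is attained in polynomial time. There is a universal $\beta>0$ such that $\Lambda\ge\beta$ for every $k$ and every graph of minimum degree at least three.*

Informally, connectivity reduces the dimension from $n$ to $\Lambda k$ and gives no further help. For example, if all degrees lie between three and a fixed constant, the minimax error has order $k\Phi(-\mu/2)$, up to an additive $O(\log n)$.

**Corollary 1.** *Consider any sequence $(G,k,\mu)$ with $\Lambda$ bounded away from zero and $k/\log n\to\infty$. Then $R^*(k,\mu)=o(k)$ if and only if*
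$$\mu-\sqrt{2\log(1+\Lambda)}\to\infty.$$
*In that case error $o(k)$ is achieved in polynomial time.*

## 4 Attaining Minimax Error using Steiner Trees

We use the following guarantee for the algorithm of Goemans and Williamson [16]. Given nonnegative edge costs and vertex prizes $\pi$, one can find in polynomial time a tree $W$ such that
$$\operatorname{cost}(W)+2\pi(V\setminus W)\le2\operatorname{cost}(T)+2\pi(V\setminus T)\quad\text{for every tree }T.\tag{1}$$
The rooted form of (1) is recorded in [17], and the unrooted form follows by trying every root. We identify a tree with its vertex set where convenient.

The prizes have the same coefficient on both sides of (1). All vertices outside $W\cup T$ therefore cancel, so (1) compares $W$ directly with the true anomaly.

**Tree Step.** Given vertex costs $h_v\ge0$, give each edge $uv$ the cost $h_u+h_v$ and each vertex the prize $1/4$. Return a tree $W$ satisfying (1).

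Both estimators below finish with a *truncation*: an output with more than $2k$ vertices is replaced by $\varnothing$. This never increases the error, and it keeps the error at most $3k$.

### 4.1 An Estimator for Theorem 2

Khuller, Purohit and Sarpatwar [18] give a polynomial-time constant-factor approximation to the largest closed neighborhood of a set in $\mathcal C_k$. When $\Lambda\ge\beta$, this yields a number $\Lambda'$ within a factor $O_\beta(1)$ of $\Lambda$. Set
$$\tau=\frac\mu2+\frac{\log\Lambda'}{\mu},\qquad\omega=\mu-\tau.$$
If $\min\{\tau,\omega\}<2$, return $\varnothing$. Otherwise run the Tree Step with
$$h_v=\omega\,(\tau+2/\omega-X_v)_+$$
and truncate.

### 4.2 An Estimator for Every Graph

General graphs raise two further difficulties. When $\mu$ is small, observations must be pooled. Also, noise creates many false breaks along long paths, and these must be repaired without filling long true breaks.

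If $\mu^2\ge8\log n$, return $\{v:X_v>\mu/2\}$. Otherwise let $\kappa$ be a large universal constant and set
$$r=\lceil\kappa/\mu^2\rceil,\qquad p=e^{-\mu^2r/32},\qquad L_j=\lceil p^{-j/8}\rceil\quad(j\ge1).$$

1. **Pool.** Choose a maximal set of centers at pairwise distance at least $2r-1$. Assign each vertex to its nearest center, breaking ties by a fixed order on the centers. The resulting *cells* are the nodes of a graph $\bar G$, in which two cells are adjacent if an edge of $G$ joins them. For a node $v$, set $y_v=1$ if the average of $\mathbf X$ over the cell exceeds $\mu/2$, and $y_v=0$ otherwise.

2. **Repair.** Set $\widehat y_v=1$ if $y_v=1$, or if the following holds for some $j\ge1$ with $L=L_j$. There is a path $v_{-L},\dots,v_0=v,\dots,v_L$ of distinct nodes of degree two in $\bar G$, and $y=1$ on at least half of each of the three segments
$$[v_{-j},v_j],\qquad[v_{-L},v_0],\qquad[v_0,v_L].$$
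Otherwise set $\widehat y_v=0$.

3. **Connect.** Run the Tree Step on $\bar G$ with $h_v=1-\widehat y_v$. Take the union of the selected cells and truncate.

The size $k$ is used only for truncation, and $\mu$ can be chosen from the data by applying the scan statistic to a short list of candidates. As in [9], let $F(\widehat A,A)=2|\widehat A\cap A|/(|\widehat A|+|A|)$ denote the F-measure.

**Corollary 2.** *There is a randomized polynomial-time estimator, using only $G$ and $\mathbf X$, such that for every nonempty connected $A$ and every $\mu>0$,*
$$E\big[1-F(\widehat A,A)\big]\lesssim\frac{\Psi(|A|,c\mu)+\mu^{-2}\log n}{|A|},$$
*where $c>0$ is universal.*

## 5 Conclusion

We determined the minimax error of connected anomaly estimation on every connected graph and attained it in polynomial time. Neither the bias of the MLE nor its NP-hardness prevents rate-optimal estimation.

Several questions remain. Theorem 1 does not give the sharp constant in $\mu$ when $\Lambda\to0$, and Theorem 2 does not resolve errors smaller than $\log n$. It would also be useful to treat anomalies with several components, and to find an efficient optimal *test* on every graph.

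# Appendix

## A Preliminary Lemmas

Write $\partial S$ for the $1$-fringe of $S$.

**Lemma 1.** *(a) A connected set with at most $K$ vertices is a union of at most $\lceil2K/k\rceil$ sets in $\mathcal C_k$. Hence $N(K,r)\le\lceil2K/k\rceil N(k,r)$.*

*(b) For every integer $a\ge1$, we have $H(ak,\mu)\lesssim a^2\big(H(k,\mu)+g_\mu(n)\big)$.*

*Proof.* (a) A depth-first walk around a spanning tree is a sequence of fewer than $2K$ vertices. Cut it into stretches of $k$ vertices. The fringe of a union lies in the union of the fringes.

(b) Each handle contributes at most $g_\mu(n)$, so we may assume $k\ge8$ and discard the at most $4a$ handles longer than $k/4$. Cover the core by $O(a)$ connected pieces of size at most $k/4$. Sort the remaining handles into $O(a^2)$ groups, each of total length at most $k/2$, so that all handles in a group attach to the same two pieces.

These two pieces and one handle of the group form a core for the other handles of the group. The resulting system has at most $k$ vertices. So each group contributes at most $H(k,\mu)+g_\mu(n)$. ∎

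In the next two lemmas we consider a graph on $m$ vertices in which $|\partial S|\le b$ for every connected $S$ with $|S|\le K$, where $b\ge1$. We fix a connected set $A$ with $|A|\le K$. Lemma 2 is a variant of the many-leaves theorem of [19].

**Lemma 2.** *(a) A subtree with $s$ vertices has $O(b(1+s/K))$ leaves.*

*(b) Only $O(b)$ vertices of $A$ have degree different from two.*

*Proof.* (a) If $s\ge3$, the non-leaves form a connected set whose boundary contains all leaves. Apply Lemma 1(a).

(b) We may assume $b<K$ and $|A|\ge2$, so that $|A\cup\partial A|\le2K$. Let $T$ be a spanning tree of $A\cup\partial A$ with as many leaves as possible. It has $O(b)$ leaves by (a). The $T$-degrees different from two therefore sum to $O(b)$, and only $O(b)$ vertices lie within $T$-distance two of a vertex with such a degree.

Let $u$ be any other vertex of $A$, and suppose $uv$ is an edge outside $T$. Let $u,u_1,u_2$ begin the $T$-path from $u$ to $v$, and replace the edge $u_1u_2$ by $uv$. If $u_2=v$, this creates one leaf and destroys none. Otherwise it creates two leaves and destroys at most one. Both cases contradict the choice of $T$, so $u$ has degree two. ∎

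Let $\mathcal D=\{W\setminus A:W\text{ connected}\}$. The next lemma counts the supersets of $A$ considered in [9], but separately at each size. Counting connected sets through their boundaries is a standard idea in percolation [20].

**Lemma 3.** *Suppose each $D\in\mathcal D$ is declared bad with probability at most $q^{|D|}$. Let $\xi$ be the largest size of a bad set, or zero if there is none. If $20q(1+b/K)\le s\le1/2$, then*
$$E\xi\lesssim\frac{bq}{s}+\frac{\log m}{\log(1/s)}+1.$$

*Proof.* Let $D\in\mathcal D$ have size $t\ge1$. Either $A$ is nonempty and $A\cup D$ is connected, or $D$ is connected. By Lemma 1(a), the connected set in question has boundary at most $b_t=\lfloor b(3+2t/K)\rfloor$.

Explore this set from $A$ in the first case, and from one vertex of $D$ in the second. At each step, ask whether the first unqueried neighbor of the current set belongs, and add it if so. There are at most $t$ positive and $b_t$ negative answers, and they determine $D$. The number of choices of $D$ is therefore at most
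$$(m+1)\binom{t+b_t}{t}\le(m+1)\big[e(1+3b/t+2b/K)\big]^t.$$
For $t\ge20bq/s$, the bracket multiplied by $q$ is at most $es/4\le s$. A union bound gives $P(\xi\ge t)\le2(m+1)s^t$ for such $t$. Summing these tail bounds proves the claim. ∎

**Lemma 4.** *Let $W$ be the output of the Tree Step, let $T$ be a spanning tree of a connected set $A$, and let $D=W\setminus A$. With $h(D)=\sum_{v\in D}h_v$,*
$$|W\triangle A|\le4\sum_{v\in A}\deg_T(v)h_v+2\big(|D|-h(D)\big)_++2.$$

*Proof.* Inequality (1) also holds for empty $T$, by comparison with a single vertex. Cancelling the common prizes gives
$$\operatorname{cost}(W)+\tfrac12|A\setminus W|\le2\operatorname{cost}(T)+\tfrac12|D|.$$
Thus $|W\triangle A|\le4\operatorname{cost}(T)+2(|D|-\operatorname{cost}(W))$, where $\operatorname{cost}(T)=\sum_{v\in A}\deg_T(v)h_v$. If $|W|\ge2$, then $\operatorname{cost}(W)\ge h(D)$. Otherwise $|D|\le1$. ∎

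## B Proof of Theorem 1

### B.1 Lemmas for the Lower Bound

**Lemma 5.** *Let $I_1,\dots,I_M$ be disjoint sets of size $r$, and let $I_0=\varnothing$. Let $J=0$ with probability $1/2$, and otherwise let $J$ be uniform on $\{1,\dots,M\}$. Every estimator of $I_J$ from $\mu\mathbf 1_{I_J}+\mathbf Z$ has expected error*
$$\gtrsim r\rho(M,\mu\sqrt r)\gtrsim\min\{r,\;Mre^{-\mu^2r}\}.$$

*Proof.* Let $w_0,\dots,w_M$ be the posterior probabilities. The smallest conditional error is
$$r\sum_{j\ge1}\min\{w_j,1-w_j\}\ge r\big(1-\max_{j\ge0}w_j\big).$$
Indeed, if $w_j>1/2$ for some $j\ge1$, that term suffices, and otherwise the sum is $1-w_0$. So it is enough to bound the error probability of the posterior mode.

Put $s=\mu\sqrt r$, $\tau=s/2+(\log M)/s$, and $Y_j=r^{-1/2}\sum_{v\in I_j}X_v$. Then $w_j>w_0$ exactly when $Y_j>\tau$. The mode is wrong if $J\ge1$ and $Y_J<\tau$, or if $J=0$ and some $Y_j>\tau$. Since $\rho\le1$, its error probability is
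$$\gtrsim\Phi(\tau-s)+\min\{1,M\Phi(-\tau)\}\ge\rho(M,s).$$
Finally, considering thresholds above and below $s$ gives $\rho(M,s)\ge\min\{1/2,M\Phi(-s)\}\gtrsim\min\{1,Me^{-s^2}\}$. ∎

**Lemma 6.** *Let $S\subseteq V$, and let $Q_1,\dots,Q_M$ be disjoint sets of size $r$, with $Q_j\subseteq Q_j^+\subseteq V\setminus S$ and $|Q_j^+|\le8r$. Suppose $A_J=S\cup\bigcup_{j\in J}Q_j^+$ lies in $\mathcal C_k$ for every index set $J$ of size $t\ge1$. If $M\ge1152\,t\,e^{16\mu^2r}$, then $R^*(k,\mu)\ge tr/8$.*

*Proof.* Choose $J$ uniformly. Let $P$ be the joint law of $(J,\mathbf X)$ with anomaly $A_J$. Let $P'$ be the law under which $\mathbf X$ has mean $\mu\mathbf 1_S$ and is independent of $J$. Then $\mathrm{KL}(P\|P')\le4\mu^2rt$.

Let $\mathcal E$ be the event $|\widehat A\triangle A_J|\le tr/4$. On $\mathcal E$ we have $|\widehat A\setminus S|\le9tr$. So at most $18t$ of the sets $Q_j$ are at least half covered by $\widehat A$, and at least $t/2$ of these have $j\in J$. Hence
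$$P'(\mathcal E)\le2^t(18t/M)^{t/2}\le4^{-t}e^{-8\mu^2rt}.$$
Fano's inequality $P(\mathcal E)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(\mathcal E))$ now gives $P(\mathcal E)\le1/2$. ∎

### B.2 Proof of the Lower Bound

In this subsection let $\nu=4\mu$. We bound the three terms of $\Psi(k,\nu)$ separately.

**Breaks.** Take a handle system with at most $k$ vertices. For a handle with $L$ vertices, choose $r\le L$ attaining $g_\mu(L)$, and mark $\lfloor L/r\rfloor\ge L/(2r)$ disjoint segments of size $r$. Independently for each handle, delete one segment or none according to the prior of Lemma 5. The remaining set is connected, and the Bayes errors on the handles add. Therefore $R^*\gtrsim H(k,\mu)\ge H(k,\nu)$.

**Location.** Let $x=\min\{k,g_\nu(n)\}$ and $C_1=4608$. Lemma 5 applied to singletons gives $R^*\gtrsim\min\{1,ne^{-\mu^2}\}$, which is $\gtrsim x$ when $x\le C_1$.

Otherwise put $r=\lfloor x/C_1\rfloor$. The definition of $g_\nu$ gives $n\ge xe^{\nu^2x}$. List the vertices in order of first visit by a depth-first walk around a spanning tree, and form $\lfloor n/r\rfloor\ge n/(2r)$ consecutive blocks of size $r$. The walk has fewer than $2n$ steps, so at most $n/(4r)$ blocks span $8r$ or more steps. Thus at least $n/(4r)\ge1152e^{16\mu^2r}$ blocks lie in connected sets of size at most $8r\le k$. Lemma 6 with $S=\varnothing$ and $t=1$ gives $R^*\gtrsim x$.

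**Branches.** Now let $r=\lceil\nu^{-2}\rceil$ and $x=\min\{k,e^{-\nu^2}N(k,r)\}$, and let $C_2$ be a large constant. Note that $\nu^2r\le\nu^2+1$. If $x\le C_2r$, then
$$x\lesssim\min\{k,r,ne^{-\nu^2r}\}\le\min\{k,g_\nu(n)\}\lesssim R^*.$$

Otherwise put $t=\lfloor x/(C_2r)\rfloor$. By Lemma 1(a), some connected $S$ with $|S|\le k/2$ has an $r$-fringe of size $\gtrsim xe^{\nu^2}$. Give each fringe vertex a parent one step closer to $S$. List the resulting forest in depth-first preorder and cut the list into blocks $Q_j$ of size $r$, discarding any remainder.

Let $Q_j^+$ consist of $Q_j$ and the ancestors, outside $S$, of its first vertex. The parent of each vertex of $Q_j^+$ lies in $Q_j^+\cup S$, and $|Q_j^+|\le2r$. So each $A_J$ is connected and has at most $k/2+2rt\le k$ vertices. The number of blocks is $\gtrsim C_2te^{\nu^2}\gtrsim C_2te^{16\mu^2r}$. For large $C_2$, Lemma 6 gives $R^*\gtrsim x$. ∎

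### B.3 Proof of the Upper Bound

We analyze the estimator of Section 4.2. In this subsection let
$$\eta=1/96,\qquad\nu=\mu/\sqrt{12\kappa},\qquad\Psi=\Psi(k,\nu).$$
We show that the expected error is $O(\Psi)$. No implied constant depends on $\kappa$, so we may take $p\le e^{-\kappa/32}$ as small as needed. The proof uses only that the means on $A$ are *at least* $\mu$.

If $\mu^2\ge8\log n$, thresholding has error at most $ne^{-\mu^2/8}\le\min\{1,ne^{-\nu^2}\}\le\Psi$. So assume $\mu^2<8\log n$. Because of truncation we may also assume $\Psi\le k/3$, in which case $\Psi$ is the sum of its three terms.

Put $f=N(k,6r-5)$ and $K=\lceil2k/r\rceil$. If $r>1$, then $r<2\kappa/\mu^2$, so $\nu^2r\le1/6$. In all cases $6r-5\le\lceil\nu^{-2}\rceil$, and so $f\le e^{\nu^2}\Psi$. For large $\kappa$ it follows that
$$e^{\nu^2r}\le p^{-\eta/2},\qquad f\le p^{-\eta/2}\Psi,\qquad\text{and}\qquad f\le2\Psi\le k\ \text{ if }r>1.\tag{2}$$

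We also have
$$r\le g_\nu(n)\le k/3,\qquad\mu^{-2}\log(n/r)\le4g_\nu(n).\tag{3}$$
For the first bound, use $k/3\ge g_\nu(n)\ge\min\{r,ne^{-\nu^2r}\}$. The second entry of the minimum is at least $1$ if $r=1$, and exceeds $k/3$ if $r>1$. For the second bound, put $x=\log(n/r)/(2\mu^2)$. Then $ne^{-\nu^2x}\ge\sqrt{nr}\ge x$ because $r\ge\mu^{-2}$. Hence $g_\nu(n)\ge\max\{1,\lfloor x\rfloor\}\ge x/2$.

In particular, $rK\le3k$ and $f\ge\min\{n-1,6r-5\}\ge r$.

**Step 1: Geometry of the cells.** Each cell contains the ball of radius $r-1$ about its center, so it has at least $r$ vertices. Each vertex is joined to its center by a shortest path of length at most $2r-2$, and the tie-breaking rule keeps this path inside the cell. For a set $S$ of nodes of $\bar G$, write $[S]$ for the union of its cells.

Let $S$ be connected in $\bar G$, with spanning tree $T_S$. For each edge of $T_S$, choose an edge of $G$ between the two cells and join its ends to their centers. Together with the centers, this gives a connected *skeleton* inside $[S]$. The skeleton has at most $1+(2r-2)\deg_{T_S}(v)$ vertices in the cell $v$, and at most $4r|S|$ vertices in total.

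Every other vertex of $[S\cup\partial S]$ lies in the $(6r-5)$-fringe of the skeleton. By Lemma 1(a), this fringe has size $O(f(1+|S|/K))$. Hence Lemmas 2 and 3 apply to $\bar G$ with
$$b\asymp f/r,\qquad m\le n/r.\tag{4}$$
For $S'\subseteq S$, the $T_S$-degrees in $S'$ sum to at most $2|S'|$ plus the number of leaves of $T_S$. Lemma 2(a) therefore gives
$$|[S']|\lesssim r|S'|+f(1+|S|/K).\tag{5}$$

Let $\bar A$ be the set of cells that meet $A$. It is connected in $\bar G$. Call a cell of $\bar A$ *full* if at least three quarters of it lies in $A$. If $r=1$, then $\bar A=A$ and every cell of $\bar A$ is full. If $r>1$, then $|[\bar A]\setminus A|\le f\le k$, and at most $4f/r$ cells of $\bar A$ are not full. In both cases $|[\bar A]|\le2k$ and $|\bar A|\le K$.

The bits $y_v$ are independent. Gaussian tail bounds give $P(y_v=0)\le p$ for full cells and $P(y_v=1)\le p$ for cells outside $\bar A$.

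**Step 2: The true anomaly is cheap.** Fix a spanning tree $T$ of $\bar A$. We claim that
$$E\sum_{v\in\bar A}\deg_T(v)(1-\widehat y_v)\lesssim\Psi/r.\tag{6}$$

Call a node of $\bar A$ *plain* if it is full and has degree two in both $T$ and $\bar G$. By Lemma 2 and Step 1, the number $\sigma$ of other nodes is $O(f/r)$. The plain nodes form paths in $T$, and replacing each maximal such path by an edge leaves a tree on $\sigma$ nodes. So there are at most $\sigma$ of these paths, and the $T$-degrees of the other nodes sum to at most $2\sigma$.

A plain node has $\widehat y_v=0$ with probability at most $p$. If it has at least $L_j$ plain nodes on each side, this probability is at most $3(4p)^{(j+1)/2}$, because each of its three segments consists of at least $j+1$ full cells. The expected number of zeros on one plain path is therefore at most
$$2L_1p+2\sum_{j\ge1}3L_{j+1}(4p)^{(j+1)/2}\lesssim p^{3/4}.$$

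If $r=1$, all nodes are full, so the left side of (6) is $O(fp^{3/4})$. If $r>1$, it is $O(f/r)$. In both cases (2) gives (6).

**Step 3: Few true breaks are filled.** Let $B$ be the set of nodes $v\notin\bar A$ for which, for some $j$, the path in the Repair step exists and more than a quarter of each of its three segments lies in $\bar A$. This set is not random. We claim that
$$|B|\lesssim\Psi/r.\tag{7}$$

Consider such a path. Its nodes have degree two, and the connected set $\bar A$ meets it on both sides of $v$. So $\bar A$ meets it in exactly a prefix and a suffix, each with more than $L_j/4$ nodes. Call the part $I$ between them a *gap*. It is a component of $\bar G\setminus\bar A$, and $v$ is within distance $j$ of $\bar A$.

For each gap $I$, choose a witnessing path with the largest index $j=j_I$, and let $J_I$ be its suffix. Then
$$|B\cap I|\le2j_I,\qquad|J_I|\ge L_{j_I}/4,\qquad|I|\le8|J_I|.$$
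By (2) we have $L_je^{-\nu^2rj}\ge p^{-j/16}\ge j$. Using the integer $rj$ in the definition of $g_\nu$ gives
$$g_\nu(\ell)\ge rj/8\quad\text{whenever }\ell\ge rL_j/8.\tag{8}$$
If there is only one gap, then $n\ge rL_{j_I}$, and (7) follows from (8).

Suppose there are at least two gaps. Each gap is adjacent to two leaves of the graph induced on $\bar A$, and different gaps give different leaves. This graph is therefore not a path, and the sets $J_I$ are initial parts of disjoint pendant paths. It follows that $S=\bar A\setminus\bigcup_IJ_I$ is connected, and that the paths $I\cup J_I$ are handles for $S$. They contain at most $9K$ nodes in total.

We lift this system to $G$. Use $[S]$ as the core, and replace $I\cup J_I$ by a path $P_I$ that crosses its cells in order, with at most $4r$ vertices in each cell. This is a handle system with $O(k)$ vertices. There are two cases for each gap.

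- If $|P_I|\ge r|I\cup J_I|/2$, then $rj_I\le8g_\nu(|P_I|)$ by (8). By Lemma 1(b), these terms sum to $O(\Psi)$.
- Otherwise $r>1$, and the cells of $I\cup J_I$ contain at least $r|I\cup J_I|/2\ge rj_I/8$ vertices off $P_I$. These vertices lie in the $(6r-5)$-fringe of the lifted system, which has size $O(f)=O(\Psi)$.

Summing over the gaps proves (7).

**Step 4: Noise adds few nodes.** Apply Lemma 3 to $\bar G$ and $\bar A$, calling $D$ bad if $y(D)\ge\eta|D|$. We may take $q=2p^\eta$ and $s=p^{\eta/4}$. By (2) and (4) we have $q(1+b/K)\lesssim p^{\eta/2}$, so the hypothesis of the lemma holds for small $p$. Together with (3), it gives
$$E\xi\lesssim\Psi/r,\qquad y(D)\le\eta|D|+\xi\quad\text{for all }D\in\mathcal D.\tag{9}$$

Let $W$ be the output of the Tree Step and $D=W\setminus\bar A$. Consider $v\in D\setminus B$ with $\widehat y_v=1$. Then $v$ lies in a set $I_v$ with $y(I_v\setminus\bar A)\ge|I_v|/4$, where $I_v$ is either $\{v\}$ or one of its three segments. Let $U$ be the union of these sets.

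Select disjoint sets $I_v$ greedily, from longest to shortest. Since segments consist of nodes of degree two, the selected sets cover at least a third of $U$. Thus $|U|\le12\,y(U\setminus\bar A)$. The set $W\cup U$ is connected, so (9) gives
$$|U|\le12\eta(|D|+|U|)+12\xi.$$
Since $12\eta=1/8$, we conclude that
$$\widehat y(D)\le|U|+|B|\le|D|/7+14\xi+|B|.\tag{10}$$

**Step 5: Conclusion.** In Lemma 4 we have $|D|-h(D)=\widehat y(D)$. Substitute (10) and absorb the term $2|D|/7$ into the left side. Then (3), (6), (7) and (9) give
$$E|W\triangle\bar A|\lesssim\Psi/r.$$
This finishes the proof if $r=1$. If $r>1$, apply (5) to $W\setminus\bar A\subseteq W$ and to $\bar A\setminus W\subseteq\bar A$. Since $|W|\le K+|D|$, $f\le rK$ and $|[\bar A]\setminus A|\le f$, we obtain
$$|[W]\triangle A|\lesssim r|W\triangle\bar A|+f.$$
By (2), the expectation of the right side is $O(\Psi)$. ∎

## C Proof of Theorem 2

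If the minimum degree is at least three, Lemma 2(b) applied to a connected set of size $k$ gives $k\lesssim N(k,1)$. This proves the last assertion. In the rest of this section, implied constants may depend on $\beta$. Write $\rho=\rho(\Lambda,\mu)$.

**Lower bound.** If $k=1$, apply Lemma 5 to the $n\ge\Lambda$ singletons. If $k\ge2$, Lemma 1(a) gives a connected $S$ with $|S|\le k/2$ and $|\partial S|\ge\Lambda k/6$. Put
$$t=\min\{\lfloor k/2\rfloor,|\partial S|\}\gtrsim k,\qquad M=\lfloor|\partial S|/t\rfloor\ge\Lambda/6.$$
Form $t$ disjoint groups of $M$ vertices in $\partial S$. Independently for each group, add one vertex or none to $S$ according to the prior of Lemma 5. The resulting set lies in $\mathcal C_k$, so $R^*\gtrsim t\rho(M,\mu)\gtrsim k\rho$.

**Upper bound.** The threshold $\tau$ of Section 4.1 attains $\rho(\Lambda',\mu)$. Since $\Lambda'\asymp\Lambda\asymp1+\Lambda$,
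$$\Phi(-\omega)+(1+\Lambda)\Phi(-\tau)\lesssim\rho.\tag{11}$$
The error is always at most $3k$, so we may assume that $\rho$ is below a small constant. By (11), we then have $\tau,\omega\ge2$ and $80(1+\Lambda)\Phi(-\tau)\le1/2$.

Let $v\in A$ and $x=\omega-2/\omega\ge\omega/2$. For a standard normal $Z$,
$$Eh_v=\omega\,E(Z-x)_+\le\frac\omega x\,\Phi(-x)\lesssim\Phi(-\omega).\tag{12}$$
The last step uses $\varphi(x)\le e^2\varphi(\omega)$ and the estimate $\Phi(-u)\asymp\varphi(u)/u$ for $u\ge1$.

Now let $v\notin A$, and put $\tau'=\tau+2/\omega\le3\tau/2$ and $\theta=2\tau/\omega$. Using $\varphi(\tau'-u)\le\varphi(\tau')e^{\tau'u}$ and $\varphi(\tau')\le e^{-\theta}\varphi(\tau)$, we get
$$Ee^{\theta(1-h_v)}=e^\theta\Big(\Phi(-\tau')+\int_0^\infty\varphi(\tau'-u)e^{-2\tau u}\,du\Big)\le\frac{3e^\theta\varphi(\tau')}{\tau}\le\frac{3\varphi(\tau)}{\tau}\le4\Phi(-\tau).$$

Call $D\in\mathcal D$ bad if $h(D)<|D|$. By Markov's inequality, this has probability at most $(4\Phi(-\tau))^{|D|}$. Lemma 3 with $K=k$, $b=\Lambda k$ and $s=1/2$ gives $E\xi\lesssim\Lambda k\Phi(-\tau)+\log n$.

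Finally, $(|D|-h(D))_+\le\xi$ for every $D\in\mathcal D$, and the degrees of a fixed spanning tree of $A$ sum to at most $2k$. Lemma 4, (11) and (12) yield
$$E|W\triangle A|\lesssim k\Phi(-\omega)+\Lambda k\Phi(-\tau)+\log n\lesssim k\rho+\log n.\qquad∎$$

## D Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** By Theorem 2, it suffices to decide when $\rho\to0$. Let $a=\sqrt{2\log(1+\Lambda)}$. If $\mu-a\to\infty$, take $\tau=(\mu+a)/2$. Then $\Phi(\tau-\mu)\to0$ and $\Lambda\Phi(-\tau)\le e^{(a^2-\tau^2)/2}\to0$.

Conversely, if $\rho\to0$, there are thresholds with $\mu-\tau\to\infty$ and $(1+\Lambda)\Phi(-\tau)\to0$. Since $\Phi(1-a)\gtrsim e^{-a^2/2}=(1+\Lambda)^{-1}$, we eventually have $\tau>a-1$. Hence $\mu-a\to\infty$. ∎

**Proof of Corollary 2.** Draw an independent $\mathbf Z'\sim N(0,I_n)$. The vectors $(\mathbf X\pm\mathbf Z')/\sqrt2$ are independent samples with anomaly $A$ and mean $\mu'=\mu/\sqrt2$.

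From the first sample, build a list of $O(n)$ nonempty sets. Include all nonempty upper level sets. Also include the untruncated output of Section 4.2 for each guessed mean that is a power of two in $[n^{-1/2}/2,\sqrt{8\log n})$. Return the member $\widehat A$ of the list that maximizes $\Gamma$ on the second sample.

The claim is trivial if $\mu'<n^{-1/2}$. Otherwise, let $S_*$ be the member with the largest F-measure. We have $1-F(S,A)\le\min\{|S\triangle A|,|A|\}/|A|$ for every $S$. The proof in Appendix B.3 allows the true mean to exceed the guess, so applying it with $k=|A|$ gives
$$E[1-F(S_*,A)]\lesssim\Psi(|A|,c\mu)/|A|.$$

Put $u_S=\mathbf 1_S/\sqrt{|S|}$ and $d_S=\|u_S-u_A\|$. The inner product $\langle u_S,u_A\rangle$ is the geometric mean of precision and recall, and $F$ is their harmonic mean. Hence $\langle u_S,u_A\rangle^2\le F\le\langle u_S,u_A\rangle$, which gives
$$1-F(S,A)\le d_S^2\le2(1-F(S,A)).$$

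On the second sample, $\Gamma(S)=\mu'\sqrt{|A|}\,(1-d_S^2/2)+\langle\mathbf Z'',u_S\rangle$, where $\mathbf Z''$ is standard normal and independent of the list. Let $\lambda$ be the maximum of $|\langle\mathbf Z'',u_S-u_{S_*}\rangle|/\|u_S-u_{S_*}\|$ over members $S\ne S_*$. Then $E\lambda^2\lesssim\log n$. The inequality $\Gamma(\widehat A)\ge\Gamma(S_*)$ implies
$$\tfrac12\mu'\sqrt{|A|}\,\big(d_{\widehat A}^2-d_{S_*}^2\big)\le\lambda\big(d_{\widehat A}+d_{S_*}\big).$$
So $d_{\widehat A}\le d_{S_*}+2\lambda/(\mu'\sqrt{|A|})$. Squaring and taking expectations completes the proof. ∎

**Proof of Proposition 1.** Take a path $v_1,\dots,v_{2k}$, attach $\ell=\lceil k/\log k\rceil$ extra leaves to $v_{2k}$, and let $A=\{v_1,\dots,v_k\}$. We have $N(k,r)\le\ell+2r$, and every handle in a tree is a single vertex. Theorem 1 gives $R^*\lesssim\ell+\mu^{-2}\log k=o(k)$.

With probability tending to one, the following three statements hold.

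- The set consisting of $v_{2k}$ and the extra leaves with positive scores has $\Gamma\gtrsim\sqrt\ell$.
- Every subpath of $v_1,\dots,v_{2k}$ has $\Gamma\le\mu\sqrt k+O(\sqrt{\log k})=o(\sqrt\ell)$.
- The absolute scores of the extra leaves sum to $O(\ell)$.

A connected set that meets $A$ and contains an extra leaf has more than $k$ vertices. The extra leaves therefore add only $O(\ell/\sqrt k)=o(\sqrt\ell)$ to its score. So no connected set that meets $A$ maximizes $\Gamma$. ∎
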